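\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\jp}[1]{\langle #1\rangle}
\newcommand{\Bsp}[1]{B^{#1}(\R^d)}
\newcommand{\Bo}[1]{B^{#1}(\Omega)}
\newcommand{\Pen}{\mathcal P}
\newcommand{\Ext}{\mathfrak S}
\newcommand{\dom}{\mathcal D}
\newcommand{\udag}{u^\dagger}
\newcommand{\ud}{u^\delta}
\newcommand{\yd}{y^\delta}
\newcommand{\ii}{\mathrm i}

\title{Extension and adaptive regularization in spectral Barron spaces on bounded domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

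\begin{document}
\maketitle

\begin{abstract}
Lu and Math\'e obtained the $L^2$-rate $\delta^{p/(a+p)}$ for Tikhonov regularization of inverse problems of order $a$ in spectral Barron spaces. Their solutions are compactly supported, and the smoothness $p$ is known and sufficiently large. We construct one Tikhonov scheme which attains this rate for every $p>0$ and uses neither $p$ nor $a$. It works on every bounded Lipschitz domain, needs no support condition and only the lower half of the link condition, and controls the error in the Barron norm, hence uniformly. We prove that the rate is optimal. The constant is dimension-free on balls and has the smallest possible growth on cubes. The analysis rests on a solution of the extension problem posed by these authors: the whole scale has a common nonlinear extension map, whereas no space of the scale has a bounded linear one.
\end{abstract}

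\section{Introduction}

Neural networks are attractive for high-dimensional inverse problems because, on suitable function classes, their approximation rates do not deteriorate with the dimension. We consider the set $\Sigma_n$ of shallow networks
\[
g_n(x)=a_0+\sum_{i=1}^n a_i\,\sigma_k(w_i\cdot x+b_i),\qquad w_i\in\R^d,\quad a_i,b_i\in\R,
\]
with the RePU activation $\sigma_k(z)=\max\{0,z\}^k$ of integer order $k\ge1$. Since Barron's work \cite{Barron}, the standard classes for such networks have been described by the integrability of $(1+|\xi|^2)^{s/2}|\hat f(\xi)|$. Approximation in these \emph{spectral Barron spaces} $B^s$ is studied in \cite{SX22,SX24,LiaoMing,LMY}, and regularity theory in \cite{CLLZ,CLT}.

Lu and Math\'e \cite{LM} carried regularization in Hilbert scales \cite{Natterer} over to the scale $\Bsp s$. They assume that the forward mapping is bi-Lipschitz with respect to the norm of $\Bsp{-a}$ and acts on elements supported in a fixed compact set. The solution lies in $\Bsp p$, where $p\ge k+1$ is known, and the norm of this space is the penalty. For noise level $\delta$, their main theorem gives a network with about $\delta^{-2p/(a+p)}$ neurons and $L^2$-error $O(\delta^{p/(a+p)})$. They leave open whether this rate is optimal, how to adapt to unknown smoothness, and whether the spaces $\Bo s$ on a bounded domain interpolate. For the last purpose they ask for a common extension operator, a problem which they trace back to \cite{Barron}.

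Since then, conditional stability in spectral Barron spaces has been proved for evolution equations on $\R^d$ and on the torus \cite{CLTheat,CLTper}. In other scales, optimal rates are known for penalties which do not match the smoothness of the solution. We refer to \cite{HM18,MH22} for oversmoothing penalties, and to \cite{BFH,HM19,MH21} for $\ell^1$ and wavelet Besov penalties. The latter works are the closest to ours in method. For fixed $d$ one may pass to such scales through the embedding $\Bo s\subset H^s(\Omega)$, but this controls neither the Barron norm of the error nor the dependence on $d$. The $\ell^1$ theory also does not apply directly to $\Bo0$, because a quotient norm does not split into frequencies. In fact, this norm saturates at $p=1$ when used as a penalty, see Remark~\ref{rem:plain}.

We therefore begin with the spaces $\Bo s$. We give them equivalent norms of $\ell^1$-type, and we construct one extension map which is bounded for all $s\in\R$. It follows that the spaces form a real and a complex interpolation scale. We also show that a bounded linear extension operator never exists.

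We then turn to inverse problems under a one-sided link condition. The main result, Theorem~\ref{thm:main}, shows that a fixed penalty and a discrepancy principle give the rate $\delta^{p/(a+p)}$ in $\Bo0$ for all $p>0$ at once. It contains the rate and the width of \cite{LM} as a special case. Theorem~\ref{thm:lower} shows that the rate is optimal, that the dependence on the dimension cannot be improved, and that the uniform rate fails on domains with cusps.

\section{Spectral Barron spaces on bounded domains and their interpolation}

This section provides the norms which will serve as penalties, and settles the extension problem.

\subsection{Spectral Barron spaces on $\Omega$ and their dyadic norms}

Let $e_\xi(x)=e^{\ii\xi\cdot x}$ and $\jp\xi=(1+|\xi|^2)^{1/2}$. We normalize the Fourier transform by $f=\int\hat f(\xi)e_\xi\,d\xi$. For $s\in\R$, the space $\Bsp s$ consists of the tempered distributions with $\hat f\in L^1_{\rm loc}$ and
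\[
\|f\|_{\Bsp s}:=\int\jp\xi^s|\hat f(\xi)|\,d\xi<\infty .
\]
For a bounded open set $\Omega$, let $\Bo s$ be the space of restrictions, with norm
\[
\|u\|_s:=\|u\|_{\Bo s}:=\inf\{\|f\|_{\Bsp s}:\ f|_\Omega=u\}.
\]
This is a Banach space, continuously embedded in the distributions on $\Omega$, and $\sup_\Omega|u|\le\|u\|_0$. We put $B^{-\infty}=\bigcup_sB^s$. Peetre's inequality $\jp{\xi+\eta}^s\le\jp\xi^s(1+|\eta|)^{|s|}$ gives
\begin{equation}\label{eq:mult}
\|gf\|_{\Bsp s}\le\|f\|_{\Bsp s}\int(1+|\eta|)^{|s|}\,d|\mu|(\eta)\qquad\text{if }g=\int e_\eta\,d\mu(\eta).
\end{equation}
The open ball with center $x_0$ and radius $r$ is denoted by $U(x_0,r)$.

\begin{definition}
Let $\kappa\ge1$. An open set $\Omega\ne\emptyset$ is \emph{$\kappa$-star-shaped} if there are $x_0$ and $r\ge1$ such that $\Omega\subset U(x_0,r)$, and $\Omega$ contains every segment from a point of $\Omega$ to a point of $U(x_0,r/\kappa)$.
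\end{definition}

Balls of radius at least one have $\kappa=1$, and the cube $(-1,1)^d$ has $\kappa=\sqrt d$. The closure of a bounded Lipschitz domain is covered by finitely many open sets $O_i$ such that all $O_i\cap\Omega$ are $\kappa$-star-shaped, with a common $\kappa$. Indeed, at interior points we take balls. Near a boundary point, write $\Omega$ as $\{x_d<\phi(x')\}$, where $\phi(0)=0$ and $\phi$ has Lipschitz constant $L$. For small $\epsilon$ and $H=(6L+2)\epsilon$, the part of $\Omega$ in $\{|x'|<\epsilon,\ |x_d|<H\}$ is star-shaped with respect to $U((0,-H/2),\epsilon)$.

\medskip
\noindent\textbf{Convention.} Unless stated otherwise, $\Omega$ is either $\kappa$-star-shaped, or a bounded Lipschitz domain with $\kappa$ taken from such a cover. In the first case constants depend only on their subscripts, and in particular not on $d$, $r$ or $\kappa$. In the second case they may also depend on $\Omega$ and the cover.

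\begin{definition}[Dyadic norms]
For $j=0,1,\dots$ let
\[
\tau_j(\xi)=\operatorname{dist}\bigl(\log_2\jp\xi,\,[j,j+\log_2\kappa]\bigr),\qquad w_j(\xi)=2^{-\tau_j(\xi)^2/4}.
\]
For $u\in\Bo{-\infty}$ and $s\in\R$ we set
\[
[u]_j=\inf\Bigl\{\int w_j|\hat f|\,d\xi:\ f\in\Bsp{-\infty},\ f|_\Omega=u\Bigr\},\qquad
\Pen_s(u)=\sum_{j\ge0}2^{js}[u]_j .
\]
\end{definition}

Each $[\,\cdot\,]_j$ is a finite seminorm. The essential feature is that the extension $f$ may change with $j$. One half of the comparison with $\|\cdot\|_s$ is elementary.

\begin{prop}\label{prop:easy}
For $u\in\Bo s$ we have
\[
\Pen_s(u)\le C_s\|u\|_s\cdot\begin{cases}1,&s>0,\\ 1+\log_2\kappa,&s=0,\\ \kappa^{|s|},&s<0.\end{cases}
\]
\end{prop}

\begin{proof}
For fixed $\xi$, the number $\tau_j(\xi)$ is the distance from $j$ to $I=[\log_2(\jp\xi/\kappa),\log_2\jp\xi]$. By Gaussian decay, the terms of $\sum_j2^{js}w_j(\xi)$ with $j\notin I$ contribute at most $C_s\max_{z\in I}2^{zs}$. For $s\ne0$ the terms with $j\in I$ form a geometric sum with the same bound. For $s=0$ they contribute at most $1+\log_2\kappa$. The maximum equals $\jp\xi^s$ if $s\ge0$, and $\kappa^{|s|}\jp\xi^s$ if $s<0$. Now integrate against $|\hat f|$ and take the infimum over the extensions $f$.
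\end{proof}

\subsection{Extension from bounded domains}

For the other half we use smoothing operators which only see values inside $\Omega$, as Rychkov \cite{Rychkov} does for Besov spaces. Their kernel is an even function of $\sqrt{-\Delta}$ of exponential type. This device, familiar from finite propagation speed \cite{CGT}, keeps the constants independent of $d$. Let
\[
h(z)=\prod_{l\ge2}\frac{\sin(2^{-l}z)}{2^{-l}z}.
\]

\begin{lemma}\label{lem:kernel}
The following assertions hold, with constants independent of $d$ and $\rho$.
\begin{enumerate}
\item[(a)] On $\R$ we have $|h^{(l)}|\le1$ for all $l\ge0$, and $|h(z)|\le C2^{-\tau^2/3}$ whenever $\tau\ge0$ and $|z|\ge2^{\tau-2}$.
\item[(b)] There is $\varphi\in C_c^\infty(\R^d)$, supported in $\{|z|\le1/2\}$, with $\int\varphi\,e_\xi=h(|\xi|)$.
\item[(c)] For each $\rho>0$ there is $\chi\in C_c^\infty(\R^d)$, equal to one on $U(0,\rho)$, such that $\|\chi e_\xi\|_{\Bsp s}\le C_s\jp\xi^s$ for all $s$ and $\xi$.
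\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $h$ is the characteristic function of $\sum_{l\ge2}2^{-l}V_l$, with independent $V_l$ uniform on $[-1,1]$. This variable is bounded by $1/2$. Hence the derivative bounds hold, and $h$ is even and entire with $|h(z)|\le e^{|\operatorname{Im}z|/2}$. For an integer $L\ge2$ and real $|z|\ge2^L$ we have $|h(z)|\le\prod_{l=2}^L2^{l-L}=2^{-(L-1)(L-2)/2}$. Take $L=\lfloor\tau\rfloor-2$ if $\tau\ge4$, and use $|h|\le1$ otherwise.

(b) Since $h$ is even, $h(\sqrt{\zeta\cdot\zeta})$ is entire on $\mathbb C^d$. It is bounded by $e^{|\operatorname{Im}\zeta|/2}$, because
\[
2\bigl(\operatorname{Im}\sqrt{\zeta\cdot\zeta}\bigr)^2=|\zeta\cdot\zeta|-\operatorname{Re}(\zeta\cdot\zeta)\le2|\operatorname{Im}\zeta|^2 .
\]
By the Paley--Wiener--Schwartz theorem \cite[Thm.~7.3.1]{Hor}, an entire function with this bound is the Fourier--Laplace transform of a distribution supported in $\{|z|\le1/2\}$. This distribution is smooth by (a).

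(c) Let $\chi_0=|U(0,L)|^{-1}\mathbf 1_{U(0,L)}*\mathbf 1_{U(0,L+\rho+1)}$, which equals one on $U(0,\rho+1)$. The Cauchy--Schwarz inequality and Plancherel's theorem give $\|\hat\chi_0\|_{L^1}\le(1+(\rho+1)/L)^{d/2}$. The function $\chi=\chi_0*\varphi$ equals one on $U(0,\rho)$, and $\hat\chi(\eta)=\hat\chi_0(\eta)h(|\eta|)$. Thus
\[
\|\chi e_\xi\|_{\Bsp s}\le\jp\xi^s\Bigl(1+\frac{\rho+1}{L}\Bigr)^{d/2}\sup_{z\in\R}\,(1+|z|)^{|s|}|h(z)|.
\]
We choose $L$ so large that the middle factor is at most $2$.
\end{proof}

For every bounded open set $\Omega$ and every finite measure $\mu$, part (c) yields
\begin{equation}\label{eq:measure}
\|u\|_s\le C_s\int\jp\xi^s\,d|\mu|(\xi)\qquad\text{if }u=\int e_\xi\,d\mu(\xi)\text{ on }\Omega .
\end{equation}
Letting $L\to\infty$ in the proof shows that \eqref{eq:measure} holds with $C_0=1$.

Now let $\Omega$ be $\kappa$-star-shaped, and translate it so that $x_0=0$. For $0<t\le1/2$, $x\in\Omega$ and $u\in\Bo{-\infty}$ we define
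\[
(T_tu)(x)=\int\varphi(z)\,u\Bigl(\bigl(1-\tfrac tr\bigr)x+\tfrac tr\cdot\tfrac r\kappa z\Bigr)\,dz .
\]
The argument of $u$ stays in a compact subset of $\Omega$, so this distributional pairing is well defined. For \emph{every} extension $f\in\Bsp{-\infty}$ of $u$ we have
\begin{equation}\label{eq:T}
T_tu=\int\hat f(\xi)\,T_te_\xi\,d\xi,\qquad T_te_\xi=h(t|\xi|/\kappa)\,e_{(1-t/r)\xi}\qquad\text{on }\Omega .
\end{equation}
Pairing with a test function and using dominated convergence shows that $T_tu\to u$ in the sense of distributions as $t\to0$.

We extrapolate to $t=0$ from the nodes $t_i=2^{-i-1}$. Such weights occur in Romberg's method and in Seeley's extension \cite{Seeley}. For $0\le i\le j$ the Lagrange weights are
\[
c_{j,i}=\prod_{0\le l\le j,\ l\ne i}\frac{t_l}{t_l-t_i}=\prod_{n=1}^{i}\frac1{1-2^{-n}}\prod_{n=1}^{j-i}\frac1{1-2^{n}},
\]
so that $\sum_ic_{j,i}Q(t_i)=Q(0)$ for polynomials $Q$ of degree at most $j$. Since $\prod_{n\ge1}(1-2^{-n})^{-2}<12$, we have $|c_{j,i}|\le12\cdot2^{-(j-i)(j-i+1)/2}$. With $c_{j-1,j}:=0$, put
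\[
b_{j,i}=c_{j,i}-c_{j-1,i},\qquad D_j=\sum_{i=0}^jb_{j,i}T_{t_i}.
\]
Then
\begin{equation}\label{eq:b}
|b_{j,i}|\le24\cdot2^{-(j-i-1)(j-i)/2},\qquad \sum_{i=0}^jb_{j,i}t_i^l=0\quad(0\le l<j).
\end{equation}
The rows of $(c_{j,i})$ sum to one and are bounded in $\ell^1$, and each column tends to zero. Therefore, in the sense of distributions on $\Omega$,
\begin{equation}\label{eq:sum}
\sum_{j=0}^JD_ju=\sum_{i=0}^Jc_{J,i}T_{t_i}u\longrightarrow u\qquad(J\to\infty).
\end{equation}

The key step is to extend $D_je_\xi$ in a way which does not depend on $s$. Write $s_+=\max\{s,0\}$.

\begin{lemma}\label{lem:atoms}
Let $\Omega$ be $\kappa$-star-shaped. There are functions $G_{j,\xi}\in C_c^\infty(\R^d)$ with $G_{j,\xi}=D_je_\xi$ on $\Omega$ and
\[
\|G_{j,\xi}\|_{\Bsp s}\le C_s\,\kappa^{s_+}2^{js}w_j(\xi)\qquad\text{for all }s\in\R,\ j\ge0,\ \xi\ne0 .
\]
For each $j$ and $s$, the map $\xi\mapsto G_{j,\xi}\in\Bsp s$ is continuous outside finitely many spheres.
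\end{lemma}

\begin{proof}
Take $\chi$ from Lemma~\ref{lem:kernel} with $\rho=r$, and fix $g\in C_c^\infty(\R)$ with $g(z)=z$ on $[-1,1]$. Let $g_\xi(x)=g(\xi\cdot x/(r|\xi|))$. By \eqref{eq:mult} and $r\ge1$, multiplication by $g_\xi$ has norm at most $A_s=\int_\R|\hat g(z)|(1+|z|)^{|s|}dz$ on $\Bsp s$. For integers $q\ge0$ and $0\le t\le1/2$ set
\[
H^q_{t,\xi}=|\xi|^q\sum_{l=0}^q\binom ql\kappa^{-l}h^{(l)}(t|\xi|/\kappa)\,(-\ii g_\xi)^{q-l}\,\chi\,e_{(1-t/r)\xi}.
\]
By \eqref{eq:T}, this function equals $\partial_t^qT_te_\xi$ on $\Omega$. Since $1/2\le1-t/r\le1$, Lemma~\ref{lem:kernel} gives
\begin{equation}\label{eq:H}
\|H^q_{t,\xi}\|_{\Bsp s}\le C_s(1+A_s)^q\jp\xi^{s+q}.
\end{equation}
Let $\tau=\tau_j(\xi)$. We shall define $G_{j,\xi}$ so that
\begin{equation}\label{eq:G}
\|G_{j,\xi}\|_{\Bsp s}\le C_s\jp\xi^s2^{-\tau^2/3}.
\end{equation}
This suffices, because $\jp\xi^s\le\kappa^{s_+}2^{js}2^{|s|\tau}$ and $2^{|s|\tau-\tau^2/3}\le C_s2^{-\tau^2/4}$.

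Suppose first that $\jp\xi\le2^{j-1}$. Then $\jp\xi=2^{j-\tau}$ with $1\le\tau\le j$. Let $q=\lfloor\tau\rfloor$ and
\[
G_{j,\xi}=\sum_{i=0}^jb_{j,i}\int_0^{t_i}\frac{(t_i-t)^{q-1}}{(q-1)!}\,H^q_{t,\xi}\,dt .
\]
Taylor's formula in $t$ and the vanishing moments in \eqref{eq:b} show that $G_{j,\xi}=D_je_\xi$ on $\Omega$. Substituting $n=j-i-1$ in \eqref{eq:b} and completing the square, we find
\[
2^{jq}\sum_i|b_{j,i}|t_i^q\le24\sum_{n\ge-1}2^{nq-n(n+1)/2}\le C2^{q^2/2}.
\]
Together with \eqref{eq:H} this yields
\[
\|G_{j,\xi}\|_{\Bsp s}\le C_s\frac{(1+A_s)^q}{q!}\jp\xi^s\,2^{q^2/2-\tau q}\le C_se^{1+A_s}\jp\xi^s\,2^{(1-\tau^2)/2},
\]
which implies \eqref{eq:G}.

Suppose next that $\jp\xi>2^{j-1}$, and let $G_{j,\xi}=\sum_ib_{j,i}H^0_{t_i,\xi}$. Its norm is at most $C_s\jp\xi^s\max_{i\le j}|h(t_i|\xi|/\kappa)|$. This gives \eqref{eq:G} if $\tau\le1$. If $\tau>1$, then $\jp\xi=\kappa2^{j+\tau}$ and $|\xi|\ge\jp\xi/2$. Hence $t_i|\xi|/\kappa\ge2^{\tau-2}$ for all $i\le j$, and \eqref{eq:G} follows from Lemma~\ref{lem:kernel}(a).

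Both formulas depend continuously on $\xi$ in the Schwartz topology, except on the spheres $\jp\xi=2^l$, $0\le l<j$.
\end{proof}

\begin{theorem}[Common extension]\label{thm:ext}
There is a map $\Ext\colon\Bo{-\infty}\to\Bsp{-\infty}$ with $(\Ext u)|_\Omega=u$ such that, for every $s\in\R$ with $\Pen_s(u)<\infty$,
\begin{equation}\label{eq:ext}
\|u\|_s\le\|\Ext u\|_{\Bsp s}\le C_s\kappa^{s_+}\Pen_s(u).
\end{equation}
Hence $\Pen_s$ is an equivalent norm on $\Bo s$, and $\Ext\colon\Bo s\to\Bsp s$ is bounded for all $s$ simultaneously.
\end{theorem}

\begin{proof}
Let $\Omega$ be $\kappa$-star-shaped. We put $\Ext0=0$, and we claim that $[u]_j>0$ for $u\ne0$. For $0<\epsilon<\operatorname{dist}(x,\partial\Omega)$ we have
\[
\Bigl|\int\varphi(z)u(x+\epsilon z)\,dz\Bigr|\le[u]_j\,\sup_\xi\frac{|h(\epsilon|\xi|)|}{w_j(\xi)},
\]
and the supremum is finite by Lemma~\ref{lem:kernel}(a). If $[u]_j=0$, then all these mollifications vanish, and so $u=0$.

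For $u\ne0$ we may thus choose extensions $f_j$ with $\int w_j|\hat f_j|\le2[u]_j$. By Lemma~\ref{lem:atoms}, the Bochner integral $W_j=\int\hat f_j(\xi)G_{j,\xi}\,d\xi$ converges in every $\Bsp s$, and
\[
\|W_j\|_{\Bsp s}\le C_s\kappa^{s_+}2^{js}[u]_j .
\]
Formula \eqref{eq:T}, applied with $f=f_j$, gives $W_j|_\Omega=D_ju$. The series $\Ext u:=\sum_jW_j$ converges in $\Bsp s$ whenever $\Pen_s(u)<\infty$, and by Proposition~\ref{prop:easy} there is such an $s$. The sum does not depend on $s$. It extends $u$ by \eqref{eq:sum}, and it satisfies \eqref{eq:ext}.

For a Lipschitz domain, let $\Ext_i$ be the map just constructed for $\Omega_i=O_i\cap\Omega$. Choose $\psi_i\in C_c^\infty(O_i)$ with $\sum_i\psi_i=1$ on $\overline\Omega$, and put $\Ext u=\sum_i\psi_i\,\Ext_i(u|_{\Omega_i})$. This extends $u$. Restriction to $\Omega_i$ does not increase $[\,\cdot\,]_j$, so \eqref{eq:ext} follows from \eqref{eq:mult}. The last assertion follows from Proposition~\ref{prop:easy}.
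\end{proof}

The map $\Ext$ is nonlinear, and this cannot be avoided even for a ball and a single index. For $s=0$ this also follows from Rosenthal's work on complemented ideals in group algebras \cite{Rosenthal}. We adapt the averaging method of \cite{Rudin,Rosenthal}, using that the weight $\jp\xi^s$ is asymptotically translation invariant.

\begin{theorem}[No linear extension]\label{thm:nolinear}
Let $\Omega\ne\emptyset$ be any bounded open set, and let $s\in\R$. There is no bounded linear operator $S\colon\Bo s\to\Bsp s$ with $(Su)|_\Omega=u$ for all $u$.
\end{theorem}

\begin{proof}
Suppose that $S$ exists. After a dilation we have $\overline\Omega\subset Q=(-\pi,\pi)^d$. Let $A^s$ be the space of periodic distributions $f=\sum_{n\in\Z^d}f_ne_n$ with norm $\sum_n\jp n^s|f_n|$, and write $(f,\psi)=\sum_nf_n\overline{\psi_n}$. Fix $\chi_1\in C_c^\infty(Q)$ equal to one on $\Omega$, and let $Pf$ be the periodization of $\chi_1S(f|_\Omega)$.

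Restriction maps $A^s$ boundedly into $\Bo s$ by \eqref{eq:measure}. The periodization of $\chi_1g$ has the coefficients $(\hat\chi_1*\hat g)(n)$, and $\sum_n\jp n^s|\hat\chi_1(n-\xi)|$ is bounded by a multiple of $\jp\xi^s$. So $P$ is a bounded linear operator on $A^s$. Moreover $Pf=f$ on $\Omega$, and $Pf=0$ if $f|_\Omega=0$.

Let $\mathbb M$ be a translation invariant mean on $\ell^\infty(\Z^d)$, acting on the variable $l$. For smooth periodic $\phi,\psi$ define
\[
\beta(\phi,\psi)=\mathbb M\bigl[(P(e_l\phi),e_l\psi)\bigr].
\]
By Peetre's inequality, the sequence in brackets is bounded by $\|P\|N(\phi)N(\psi)$, where $N(\phi)=\sum_n(1+|n|)^{|s|}|\phi_n|$. Put $\gamma_n=\beta(1,e_n)$. An invariant mean vanishes on finitely supported sequences. Hence, for every finite $E\subset\Z^d$,
\[
\sum_{n\in E}|\gamma_n|\le\limsup_{|l|\to\infty}\sum_{n\in E}|(Pe_l)_{l+n}|\le\|P\|\limsup_{|l|\to\infty}\max_{n\in E}\frac{\jp l^s}{\jp{l+n}^s}=\|P\|.
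\]
Thus $\gamma=\sum_n\gamma_ne_n$ is a continuous function. Invariance of $\mathbb M$ gives $\beta(e_{n'},e_n)=\gamma_{n-n'}$. By continuity, $\beta(\phi,\psi)=(\gamma\phi,\psi)$ for all smooth periodic $\phi$ and $\psi$.

Taking $\phi=1$ and $\psi\in C_c^\infty(\Omega)$ shows that $\gamma=1$ on $\Omega$, hence on $\overline\Omega$. Taking $\phi\in C_c^\infty(Q\setminus\overline\Omega)$ shows that $\gamma=0$ on $Q\setminus\overline\Omega$. This is impossible for a continuous function on the connected set $Q$.
\end{proof}

\subsection{Interpolation between the spaces on $\Omega$}

Theorem~\ref{thm:nolinear} rules out the linear coretract considered in \cite[Sect.~4]{LM}. Interpolation holds nevertheless. From now on we write
\[
\theta=\frac p{a+p}\qquad(a,p>0).
\]

\begin{corollary}\label{cor:interp}
Let $s_0<s_1$, $0<\vartheta<1$ and $s=(1-\vartheta)s_0+\vartheta s_1$. Then, with equivalent norms,
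\[
\bigl(\Bo{s_0},\Bo{s_1}\bigr)_{\vartheta,1}=\bigl[\Bo{s_0},\Bo{s_1}\bigr]_\vartheta=\Bo s .
\]
Furthermore, $\|u\|_0\le C_{a,p}\,(\kappa^a\|u\|_{-a})^\theta\,\|u\|_p^{1-\theta}$ for all $u\in\Bo p$.
\end{corollary}

\begin{proof}
Both methods take a weighted couple $(L^1(v_0),L^1(v_1))$ to $L^1(v_0^{1-\vartheta}v_1^\vartheta)$ \cite[Thms.~5.4.1 and 5.5.3]{BL}. Let $Z$ be either interpolation space on $\Omega$. Interpolating the restriction operator gives $\Bo s\subset Z$ continuously.

Conversely, let $u\in Z$. By the Hahn--Banach theorem there are linear functionals $\ell_j$ on $\Bo{s_0}$ with $|\ell_j(v)|\le[v]_j$ and $\ell_j(u)=[u]_j$. By Proposition~\ref{prop:easy}, the linear map $v\mapsto(\ell_j(v))_j$ takes $\Bo{s_i}$ into $\ell^1(2^{js_i})$ for $i=0,1$, with bounds independent of $u$. Interpolating it bounds $\Pen_s(u)$ by a fixed multiple of $\|u\|_Z$, and Theorem~\ref{thm:ext} applies.

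Finally, H\"older's inequality gives $\Pen_0\le\Pen_{-a}^\theta\Pen_p^{1-\theta}$. Combine this with \eqref{eq:ext} and Proposition~\ref{prop:easy}.
\end{proof}

\section{Inverse problems in spectral Barron spaces on bounded domains}

Let $Y$ be a Banach space and $a>0$. We consider a mapping $F\colon\dom(F)\to Y$, where $\dom(F)$ is an arbitrary set of real-valued elements of $\Bo{-a}$. The solution $\udag\in\dom(F)$ is to be recovered from data with
\begin{equation}\label{eq:noise}
\|F(\udag)-\yd\|_Y\le\delta .
\end{equation}
Its smoothness is described by the sets
\[
\mathcal M_p(R)=\{u\in\dom(F)\cap\Bo p:\ \|u\|_p\le R\}.
\]

\subsection{Aligning the inverse problem to the spaces on $\Omega$}

We retain only the lower inequality from the link condition of \cite{LM}.

\begin{ass}[One-sided link condition]\label{ass:link}
There is $0<m\le1$ such that
\[
m\|u_1-u_2\|_{-a}\le\|F(u_1)-F(u_2)\|_Y,\qquad u_1,u_2\in\dom(F).
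\]
\end{ass}

The following stability estimate requires smoothness of only one of the two elements. Its form, and the splitting in its proof, come from $\ell^1$-regularization \cite{BFH,HM19}. Theorem~\ref{thm:ext} turns it into an estimate in the Barron norm.

\begin{theorem}[Conditional stability]\label{thm:stab}
Let Assumption~\ref{ass:link} hold, and let $\udag\in\mathcal M_p(R)$ with $p>0$. Then every $u\in\dom(F)\cap\Bo0$ satisfies
\begin{equation}\label{eq:vi}
\Pen_0(u-\udag)\le\Pen_0(u)-\Pen_0(\udag)+\Phi\bigl(\|F(u)-F(\udag)\|_Y\bigr),
\end{equation}
where $\Phi(z)=C_{a,p}R^{1-\theta}(\kappa^az/m)^\theta$.
\end{theorem}

\begin{proof}
Let $v=u-\udag$. The triangle inequality gives $[\udag]_j-[u]_j\le[v]_j$ and $[v]_j-[u]_j\le[\udag]_j$. Since $a\theta=p(1-\theta)$, it follows that
\[
[v]_j-[u]_j+[\udag]_j\le2\min\{[v]_j,[\udag]_j\}\le2\bigl(2^{-ja}[v]_j\bigr)^\theta\bigl(2^{jp}[\udag]_j\bigr)^{1-\theta}.
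\]
By H\"older's inequality, the right-hand sides sum to at most $2\Pen_{-a}(v)^\theta\Pen_p(\udag)^{1-\theta}$. Now apply Proposition~\ref{prop:easy} and Assumption~\ref{ass:link}.
\end{proof}

\begin{remark}\label{rem:plain}
The norm $\Pen_0$ cannot be replaced by the equivalent norm $\|\cdot\|_0$. Let $\Omega=(-1,1)$, let $F$ be the identity with $Y=\Bo{-a}$, and take
\[
\udag(x)=x=\frac8{\pi^2}\sum_{n\ge0}\frac{(-1)^n}{(2n+1)^2}\sin\frac{(2n+1)\pi x}2 .
\]
This function lies in every $\Bo p$, and $\|\udag\|_0\ge1$. The absolute values of the coefficients sum to one. By \eqref{eq:measure}, the partial sums $v_N$ satisfy $\|v_N\|_0\le1-c/N$ and $\|v_N-\udag\|_{-a}\le C_aN^{-1-a}$. So \eqref{eq:vi} fails for $\|\cdot\|_0$ whenever $p>1$.

The rate is lost as well. Take $\yd=\udag$ and $N\asymp\delta^{-1/(a+1)}$ such that $v_N$ has residual at most $\delta$. Any Tikhonov minimizer $u$ with penalty $\|\cdot\|_0$ and residual at least $\delta$ has $\|u\|_0\le\|v_N\|_0$. Hence $\sup_\Omega|u-\udag|\ge c_a\delta^{1/(a+1)}$.
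\end{remark}

We turn to lower bounds. For a norm $\|\cdot\|_X$, the best worst-case error of arbitrary reconstruction maps $\mathcal A$, which may use $p$ and $R$, is
\[
\mathcal E_X(\delta)=\inf_{\mathcal A}\,\sup\bigl\{\|u-\mathcal A(y)\|_X:\ u\in\mathcal M_p(R),\ \|F(u)-y\|_Y\le\delta\bigr\}.
\]
Here we need the upper half of the link condition, and $\dom(F)$ must not be too small.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $p,R,M>0$ and $0<\delta\le MR$.
\begin{enumerate}
\item[(a)] Let $U\subset\Omega$ be a ball. Suppose that every real $v\in C_c^\infty(U)$ with $\|v\|_{\Bsp p}\le R$ lies in $\dom(F)$ and satisfies $\|F(v)-F(0)\|_Y\le M\|v\|_{\Bsp{-a}}$. Then
\[
\mathcal E_{L^2(U)}(\delta)\ge c_{a,p,U}\,R^{1-\theta}(\delta/M)^\theta .
\]
\end{enumerate}
Next suppose that every real $v$ with $\|v\|_p\le R$ lies in $\dom(F)$ and satisfies $\|F(v)-F(0)\|_Y\le M\|v\|_{-a}$.
\begin{enumerate}
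\item[(b)] For $\Omega=(-1,1)^d$ we have, uniformly in $d$,
\[
\mathcal E_{L^\infty(\Omega)}(\delta)\ge c_{a,p}\min\bigl\{R,\ R^{1-\theta}(d^{a/2}\delta/M)^\theta\bigr\}.
\]
\item[(c)] For the cusp $\Omega=\{x\in\R^2:0<x_1<1,\ |x_2|<x_1^\gamma\}$ with $\gamma>1$ we have
\[
\mathcal E_{L^\infty(\Omega)}(\delta)\ge c_{a,p}\,R\,\bigl(\delta/(MR)\bigr)^{p/(\gamma a+p)} .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
In each case we find $b,\beta>0$ and real functions $v_N$, $N\ge1$, such that
\begin{equation}\label{eq:test}
\|v_N\|_p\le CN^p,\qquad\|v_N\|_{-a}\le C\beta N^{-b},\qquad\|v_N\|_X\ge c .
\end{equation}
In (a) they lie in $C_c^\infty(U)$, and the first two norms are taken on $\R^d$. Given \eqref{eq:test}, let $N=\max\{1,(\beta MR/\delta)^{1/(b+p)}\}$ and $v=C^{-1}RN^{-p}v_N$. Then $\pm v\in\mathcal M_p(R)$, and the datum $F(0)$ is within $\delta$ of both $F(v)$ and $F(-v)$. Hence $\mathcal E_X(\delta)\ge\|v\|_X\ge cC^{-1}RN^{-p}$, which is the assertion in each case.

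(a) Fix a real $0\ne\psi\in C_c^\infty(U)$ and let $v_N(x)=\psi(x)\cos(Nx_1)$. Peetre's inequality gives the upper bounds with $b=a$ and $\beta=1$. The norm $\|v_N\|_{L^2}$ is positive, is continuous in $N$, and tends to $\|\psi\|_{L^2}/\sqrt2$.

(b) We verify \eqref{eq:test} with $b=a$ and $\beta=d^{-a/2}$. If $d<a+1$, take $v_N(x)=\cos(Nx_1)$ and use \eqref{eq:measure}. If $d\ge a+1$, put $\mathbf 1=(1,\dots,1)$ and
\[
v_N(x)=\exp\Bigl(-\frac N{\sqrt d}\sum_{i=1}^d(1+x_i)\Bigr),\qquad\text{so that }\sup_\Omega v_N=1 .
\]
Fix a Schwartz function $g$ on $\R$ with $g(z)=e^{-z}$ for $z\ge0$. On $\Omega$ we have $v_N(x)=g(N\omega\cdot(x+\mathbf 1))$ with the unit vector $\omega=\mathbf 1/\sqrt d$. Thus \eqref{eq:measure} gives $\|v_N\|_p\le C_pN^p$.

On $\Omega$ we also have $v_N(x)=\mathbb E\exp(\ii NZ\cdot(x+\mathbf 1)/\sqrt d)$, where $Z$ has independent standard Cauchy components. For $z>0$,
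\[
\mathbb P(|Z_1|\le1/z)=1-\tfrac2\pi\arctan z\le(1+z/2)^{-1},
\]
because the middle term is at most $1-z/2$ for $z\le1$, and at most $2/(\pi z)$ for $z\ge1$. Therefore
\[
\mathbb E|Z|^{-a}\le a\int_0^\infty z^{a-1}(1+z/2)^{-d}\,dz=2^a\,\frac{\Gamma(a+1)\Gamma(d-a)}{\Gamma(d)}\le C_ad^{-a}.
\]
Now \eqref{eq:measure} yields $\|v_N\|_{-a}\le C_a(N/\sqrt d)^{-a}\,\mathbb E|Z|^{-a}\le C_ad^{-a/2}N^{-a}$.

(c) Let $v_N(x)=g(Nx_1)$, where $g\in C_c^\infty(-1,1)$ is real and $g(0)=1$. Then $\|v_N\|_p\le C_pN^p$ and $\sup_\Omega|v_N|\ge1$. Take an integer $q\ge a$, and let $\eta$ be the $q$-th derivative of a test function which equals $z^q/q!$ on $[-1,1]$. Then $\eta=1$ on $[-1,1]$ and $\int|z|^{-a}|\hat\eta(z)|\,dz<\infty$. The function $g(Nx_1)\eta(N^\gamma x_2)$ extends $v_N$, so that
\[
\|v_N\|_{-a}\le N^{-\gamma a}\,\|\hat g\|_{L^1}\int|z|^{-a}|\hat\eta(z)|\,dz .
\]
This is \eqref{eq:test} with $b=\gamma a$ and $\beta=1$.
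\end{proof}

The functions in (a) are compactly supported and are measured in the norms on $\R^d$. Hence (a) also holds for the solution sets of \cite{LM}, and it confirms the optimality suggested there. A reference element $u^*$ is accommodated by considering $F(u^*+\cdot)$.

\subsection{Verifying the one-sided link condition}

\subsubsection{Compactly supported solutions}\label{sec:compact}

Suppose that $F$ satisfies the link condition of \cite[Assumption~1]{LM} on elements supported in a compact set $K$. Let $\Omega\supset K$ be an open ball of radius at least one. Such elements are determined by their restrictions to $\Omega$, and restriction does not increase any Barron norm. So Assumption~\ref{ass:link} holds with $\kappa=1$, after decreasing $m$ to one if necessary. The solution set of \cite{LM} is contained in $\mathcal M_p(R+\|u^*\|_p)$. Every problem covered by the main theorem of \cite{LM} is therefore covered here.

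\subsubsection{The Schr\"odinger equation on a bounded domain}

Let $0\le V\in\Bo0$, and consider the recovery of the source $u$ from the state $y$ in
\[
-\Delta y+Vy=u\quad\text{in }\Omega,\qquad y=y_0\quad\text{on }\partial\Omega .
\]
Let $\dom(F)$ be the set of sources for which there is a real solution $y\in\Bo2$. This solution is unique by the maximum principle, and we put $F(u)=y\in Y:=\Bo0$. Differentiating an extension gives $\|\Delta z\|_{-2}\le\|z\|_0$, and \eqref{eq:mult} gives $\|Vz\|_{-2}\le\|V\|_0\|z\|_0$. With $z=F(u_1)-F(u_2)$ we obtain
\[
\|u_1-u_2\|_{-2}\le(1+\|V\|_0)\,\|F(u_1)-F(u_2)\|_0 .
\]
Thus Assumption~\ref{ass:link} holds with $a=2$ and $m=(1+\|V\|_0)^{-1}$. The sources need not vanish on $\partial\Omega$.

\subsection{Approximation by shallow networks}

Below, $X$ is either $L^\infty(\Omega)$, or $L^2(\nu)$ for a Borel probability measure $\nu$ on $\Omega$. In both cases $\|u\|_X\le\|u\|_0$. We write $E_n(u)_X=\inf_{g\in\Sigma_n}\|u-g\|_X$, and we let $r\ge1$ be the radius of a ball containing $\Omega$.

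The next bound is essentially known. The exponent $1/2$ at $p=1/2$ appears in \cite{SX22}, and Liao and Ming \cite{LiaoMing} obtained dimension-free bounds for $0<p\le1/2$. We include a short proof of the version needed here.

\begin{prop}\label{prop:approx}
For $p>0$, real $u\in\Bo p$ and $n\ge1$ we have
\[
E_n(u)_{L^2(\nu)}\le3\Bigl(\frac{9(k+1)r}{n}\Bigr)^{\min\{p,1/2\}}\|u\|_p .
\]
\end{prop}

\begin{proof}
We may assume that $p\le1/2$ and $u\ne0$. Put $L=n/(9(k+1)r)$. If $L<1$, the zero network suffices, so let $L\ge1$. Take an extension $f$ and put $R_0=\|f\|_{\Bsp p}$. With $\alpha=\arg\hat f$ we have
\[
u(x)=\int\cos(\xi\cdot x+\alpha(\xi))\,|\hat f(\xi)|\,d\xi,\qquad x\in\Omega .
\]
The part $u_L$ of this integral over $\jp\xi\le L$ satisfies $|u-u_L|\le R_0L^{-p}$.

Let $S_{\xi,z}(x)$ be $1$ if $\cos(\xi\cdot x+\alpha(\xi))>z$, and $-1$ otherwise. Its mean over $z\in(-1,1)$ is the cosine. Let $\Pi$ be a Poisson point process on $\{\jp\xi\le L\}\times(-1,1)$ with the finite intensity $\frac L{2R_0}\jp\xi^{p-1}|\hat f(\xi)|\,d\xi\,dz$, and set
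\[
v=\frac{R_0}L\sum_{(\xi,z)\in\Pi}\jp\xi^{1-p}S_{\xi,z}.
\]
Then $\mathbb Ev(x)=u_L(x)$, and
\[
\operatorname{Var}v(x)=\frac{R_0}L\int_{\jp\xi\le L}\jp\xi^{1-p}|\hat f|\,d\xi\le R_0^2L^{-2p},\qquad
\mathbb E\sum_{(\xi,z)\in\Pi}\jp\xi\le L .
\]
By Markov's inequality, some realization has both $\|v-u_L\|_{L^2(\nu)}\le\sqrt3R_0L^{-p}$ and $\sum_\Pi\jp\xi\le3L$.

On $\Omega$, the step function $S_{\xi,z}$ has at most $2r|\xi|/\pi+2\le3r\jp\xi$ jumps in the direction $\xi$. So $v$ is a constant plus a combination of at most $9rL$ indicators of open or closed half-spaces. The continuous function $\varsigma(z)=\frac1{k!}\sum_{i=0}^k(-1)^i\binom ki\sigma_k(z-i)$ vanishes for $z\le0$ and equals one for $z\ge k$. As $N\to\infty$, the functions $\varsigma(Nz)$ and $\varsigma(Nz+k)$ converge boundedly to the indicators of $\{z>0\}$ and $\{z\ge0\}$. Hence $v$ lies in the $L^2(\nu)$-closure of $\Sigma_n$, and $E_n(u)_{L^2(\nu)}\le3R_0L^{-p}$. It remains to take the infimum over $f$.
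\end{proof}

\subsection{Rate and complexity under unknown smoothness}

We use the Tikhonov functional
\[
J_\lambda(u)=\|F(u)-\yd\|_Y^2+\lambda\,\Pen_0(u),\qquad u\in\dom(F)\cap\Bo0,
\]
together with the sequential discrepancy principle of \cite{HM12,AHM}.
\begin{enumerate}
\item For $\lambda=1,\frac12,\frac14,\dots$ choose any $u_\lambda$ with $J_\lambda(u_\lambda)\le\inf J_\lambda+\delta^2$.
\item Stop at the first value $\lambda_*$ with $\|F(u_{\lambda_*})-\yd\|_Y\le2\delta$, and put $\ud=u_{\lambda_*}$.
\item For a given width $n$, choose any $\ud_n\in\Sigma_n$ with $\|\ud-\ud_n\|_X\le E_n(\ud)_X+\delta$.
\end{enumerate}
These approximate minimizers exist without any continuity of $F$ or closedness of $\dom(F)$. The scheme uses none of the numbers $a$, $m$, $p$ and $R$. We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\Omega$ be $\kappa$-star-shaped or a bounded Lipschitz domain. Let $F$ satisfy Assumption~\ref{ass:link}, and let \eqref{eq:noise} hold with $0<\delta\le1$. Take any $p>0$ and $R\ge1$ such that $\udag\in\mathcal M_p(R)$, and put
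\[
\varepsilon=R^{\frac a{a+p}}\Bigl(\frac{\kappa^a\delta}m\Bigr)^{\frac p{a+p}} .
\]
\begin{enumerate}
\item[(a)] The scheme stops after finitely many steps, and
\[
\|\udag-\ud\|_{L^\infty(\Omega)}\le\|\udag-\ud\|_{\Bo0}\le C_{a,p}\,\varepsilon .
\]
\item[(b)] For every width $n$,
\[
\|\udag-\ud_n\|_X\le E_n(\udag)_X+C_{a,p}\,\varepsilon .
\]
\item[(c)] For $X=L^2(\nu)$ we have
\[
\|\udag-\ud_n\|_{L^2(\nu)}\le C_{a,p,k}\,\varepsilon\qquad\text{whenever}\quad n\ge r\,(R/\delta)^{\frac{\max\{2p,1\}}{a+p}} .
\]
\end{enumerate}
If $\Omega$ is $\kappa$-star-shaped, the constants depend only on their subscripts.
\end{theorem}

\begin{proof}
(a) We follow the argument of \cite{HM12,AHM}, starting from Theorem~\ref{thm:stab}. Let $\varrho=\|F(u_\lambda)-\yd\|_Y$. Comparing $u_\lambda$ with $\udag$ gives $\varrho^2+\lambda\Pen_0(u_\lambda)\le2\delta^2+\lambda\Pen_0(\udag)$. By \eqref{eq:vi},
\begin{equation}\label{eq:basic}
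\varrho^2+\lambda\Pen_0(u_\lambda-\udag)\le2\delta^2+\lambda\Phi(\varrho+\delta).
\end{equation}
If $\lambda$ is rejected, then $\varrho>2\delta$, and \eqref{eq:basic} yields
\[
\frac{\varrho^2}2\le\lambda\Phi\Bigl(\frac{3\varrho}2\Bigr)=\lambda\Phi(3\delta)\Bigl(\frac\varrho{2\delta}\Bigr)^\theta\le\lambda\Phi(3\delta)\frac{\varrho^2}{4\delta^2}.
\]
So every rejected value satisfies $\lambda\ge2\delta^2/\Phi(3\delta)$, and the scheme stops. Either $\lambda_*=1$ or $2\lambda_*$ was rejected. In both cases $\delta^2/\lambda_*\le\delta^2+\Phi(3\delta)$. At $\lambda_*$ we have $\varrho\le2\delta$, and \eqref{eq:basic} gives
\[
\Pen_0(\ud-\udag)\le\frac{2\delta^2}{\lambda_*}+\Phi(3\delta)\le2\delta^2+3\Phi(3\delta)\le C_{a,p}\,\varepsilon .
\]
Here we used $\delta^2\le\delta\le\varepsilon$. Theorem~\ref{thm:ext} with $s=0$ now proves (a).

(b) We have $E_n(\ud)_X\le E_n(\udag)_X+\|\udag-\ud\|_X$. Therefore
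\[
\|\udag-\ud_n\|_X\le E_n(\udag)_X+2\|\udag-\ud\|_0+\delta,
\]
and (a) applies.

(c) Note that $\min\{p,1/2\}\cdot\max\{2p,1\}=p$. For the stated widths, Proposition~\ref{prop:approx} therefore gives $E_n(\udag)_{L^2(\nu)}\le C_kR(\delta/R)^\theta\le C_k\varepsilon$. We insert this into (b).
\end{proof}

\begin{remark}
In the setting of Section~\ref{sec:compact}, with $\nu$ the normalized Lebesgue measure of a subdomain of $K$, part (c) gives the rate and the width of \cite{LM}. It does so for all $p\ge1/2$ in place of $p\ge k+1$, and the rate persists for all $p>0$. By Theorem~\ref{thm:lower}(a), no method has a better rate, even if it knows $p$.

On balls of radius at least one, $\varepsilon$ does not depend on $d$. On the cube it contains the factor $d^{ap/(2(a+p))}$. Under the hypothesis of Theorem~\ref{thm:lower}(b), and in the nontrivial range $\varepsilon\le R$, the bound in (a) is then minimax optimal up to a factor depending only on $a$, $p$ and $M/m$. Theorem~\ref{thm:lower}(c) shows that (a) is false for general bounded domains.
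\end{remark}

\begin{remark}
No network of width $n$ has an error below $E_n(\udag)_X$. By (b), the scheme thus reaches accuracy $O(\varepsilon)$ with the smallest width at which $\udag$ itself can be approximated to within $\varepsilon$. Every approximation theorem for $\Bo p$ therefore transfers to the inverse problem. For instance, if $p\ge k+1$, then $E_n(\udag)_{L^2(\Omega)}=O(n^{-1/2-(2k+1)/(2d)})$ with a dimension-dependent constant \cite{SX24}. Hence a width of order $\delta^{-\frac{2p}{a+p}\cdot\frac d{d+2k+1}}$ suffices. The higher-order rates of \cite{SX22} and the uniform bounds of \cite{LMY} can be inserted in the same way.
\end{remark}

\section{Discussion and conclusion}

Spectral Barron spaces on a bounded Lipschitz domain have no bounded linear extension operator, but they have a common nonlinear one, and they form an interpolation scale. This answers the question on bounded domains raised in \cite{LM}. The same construction gives an equivalent norm which splits into dyadic terms.

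Used as a penalty, this norm yields the optimal rate for every positive smoothness, whereas the usual norm of $\Bo0$ saturates. Knowledge of the smoothness, the restriction $p\ge k+1$, the support condition and the upper link inequality are all unnecessary. For star-shaped domains the dimension enters the error bound only through $\kappa$.

Our results concern accuracy and width. We prove no new approximation rate for networks, and the scheme still requires the noise level. Although $\Pen_0$ is convex, each of its terms is defined by an extension problem, and we make no claim about the cost of minimizing $J_\lambda$. It remains open whether some discretization of this penalty preserves the dimension-free error bound at polynomial cost.

\end{document}
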